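\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\Drain}{\textnormal{\textsc{Drain}}}
\newcommand{\Trip}{\textnormal{\textsc{Trip}}}
\newcommand{\Capa}{\mathrm{Cap}}

\title{The Price of Determinism on a Fast-but-Fickle Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biswas, Chaudhary, Hasan, and Young study $n$ packets that contend for a reliable slow channel and for a channel that is $\rho$ times faster but subject to evictions. For $\rho$ between $\Omega(\log n)$ and $O(\sqrt n)$, their randomized algorithm has constant-competitive expected latency and expected switching cost $O(\sqrt{mn}+m\rho)$, where $m$ is the number of availability intervals used by the offline optimum.

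We determine what is lost without randomness, when packets carry distinct identifiers from a range of size $N\geq2n$. In classical conflict resolution the loss is at most logarithmic. Here it is polynomial. If $n$ is known, the optimal deterministic switching cost is
$$
\Theta\left(\min\left\{\sqrt{mN}+\frac{m\rho N}{n},\quad mn,\quad n+\frac{n\log(N/n)}{\log(n/(m\rho))}\right\}\right).
$$
This holds for every latency ratio between $C\log(N/n)$ and $\rho/4$, where $C$ is a large constant. It assumes $\rho\geq C\log N$, augmentation by $\lambda$ subchannels with shared feedback and $C\log(N/n)\leq\lambda\leq\rho$, and $1\leq m\leq n/(C\rho\max\{\lambda,\log^4N\})$. In this range, one eviction forces cost $\Omega(n)$ once $N\geq n^2/\rho$, even with a central controller. If $n$ is unknown and at least a large multiple of $\lambda\rho$, then every deterministic algorithm with latency ratio below $\rho$ can be made to pay $\Omega(n)$ already for $N=2n$.
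\end{abstract}

\noindent\textbf{Keywords:} Contention resolution, deterministic algorithms, lower bounds, online algorithms, resource augmentation.

\section{Introduction}

A wireless system that borrows spectrum must be ready to give it back without notice. Biswas, Chaudhary, Hasan, and Young~\cite{bchy} model this with two multiple-access channels. One is slow and always available. The other is fast, but its owner may evict all users at any time. Moving a batch of packets to the fast channel costs one unit, and so does every packet that comes back. Their algorithm RACE keeps pace with an offline schedule while holding this switching cost down.

RACE draws random bits for three purposes: to estimate the population, to sample batches of a chosen size, and to resolve collisions. The last use is classical and can be removed cheaply. If packets have distinct identifiers from a range of size $N$, the tree algorithm~\cite{capetanakis,tm} delivers $n\leq N/2$ of them in $O(n\log(N/n))$ slots. One might hope that RACE can likewise be derandomized at a logarithmic price.

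We show that it cannot, because the other two uses of randomness are each worth a polynomial factor. A deterministic algorithm selects a batch by naming a set of identifiers, and it does not know how many of them are present. Naming small sets takes too long, and naming large ones puts too many packets at risk.

\head{Our Problem Statement.} Among deterministic algorithms with competitive latency, how small can the switching cost be, as a function of the population, the identifier range, the rate of the fast channel, and the number of availability intervals?

\subsection{Model}

We add identifiers to the model of~\cite{bchy}. All $n$ packets are present at time zero, and a packet is \defn{active} until it is delivered. Logarithms have base two.

\head{Communication Channels.} \defn{Slot} $u$ is the time interval $[u,u+1)$. It consists of $\rho\geq2$ \defn{mini-slots}. The slow channel offers one transmission opportunity per slot. The fast channel offers one per mini-slot on each of $\lambda$ \defn{subchannels}. An opportunity is empty, a success, or a collision according as zero, one, or several packets use it. The packets attached to a channel learn its outcomes, and a successful sender leaves at once. We assume that a packet on the fast channel learns the outcomes of all subchannels. Our algorithm needs this assumption, whereas RACE does not.

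Packets start on the slow channel. They can enter the fast channel only at slot boundaries, and those that enter together form a \defn{batch}. They can return at any time, and can act on the slow channel from the next boundary on.

\head{Evictions.} A schedule, hidden from the algorithm, declares each mini-slot available or unavailable. A maximal interval of availability is an \defn{iteration}. When an iteration ends, all packets on the fast channel are returned. Every iteration contains at least $A$ full slots, where $A\geq2$ is a fixed integer (called $C_{\mathrm{avail}}$ in~\cite{bchy}). A slot is \defn{open} if its first mini-slot is available. At each boundary, packets see whether the coming slot is open.

\head{Identifiers.} The packets have distinct identifiers forming a set $X\subseteq\{0,\ldots,N-1\}$, where $N\geq2n$. An \defn{instance} consists of $X$ and an eviction schedule. Algorithms are deterministic and know $N$, $\rho$, $\lambda$, and $A$. They also know $n$ unless we say otherwise.

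Our lower bounds grant more information. The \defn{public history} consists of all earlier outcomes on both channels, the identifiers of the successful senders, and the eviction schedule so far. An active packet may act according to any function of its identifier and the public history. This covers a central controller that hears both channels and broadcasts instructions.

\head{Metrics.} \defn{Latency} is the number of slots needed to deliver all packets. \defn{Switching cost} is the number of batches plus the number of times a packet returns to the slow channel, voluntarily or not. The benchmark OPT knows the schedule and avoids collisions, but has only one fast subchannel. It attains the minimum latency $T^*$ and, subject to this, minimizes switching cost. Its switching cost equals the number of iterations that it uses (Lemma~\ref{lem:opt}). An algorithm is \defn{$c$-competitive} if its latency is at most $cT^*$ on every instance.

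\subsection{Main Results}

Write $T=n/\rho$ and $\ell=\log(N/n)\geq1$. For $1\leq m<T$, let $\Phi=\min\{\Phi_1,\Phi_2,\Phi_3\}$, where
$$
\Phi_1=\sqrt{mN}+\frac{m\rho N}{n},\qquad
\Phi_2=mn,\qquad
\Phi_3=n\left(1+\frac{\ell}{\log(T/m)}\right).
$$
All constants hidden by asymptotic notation in the two theorems are absolute. Our algorithm, \textsc{Deterministic Adaptive Sweep with Helpers} (DASH), is explicit and decentralized. It knows $n$ but not $m$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ for which the following holds. Suppose $\lambda\geq C\ell$ and $C\log N\leq\rho\leq n/(C\log^4N)$. Then DASH is $29\ell$-competitive, and its latency is at most $T^*$ whenever $T^*\leq n/4$. If OPT uses at most $m$ iterations, where $1\leq m\leq n/(C\rho\log^4N)$, then the switching cost of DASH is $O(\Phi)$.
\end{theorem}

No deterministic algorithm does better, even with a much weaker latency guarantee.

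\begin{theorem}\label{thm:lower}
Let ALG be a deterministic algorithm with access to the public history.
\begin{enumerate}[label=(\Alph*),itemsep=2pt,topsep=3pt]
\item Suppose $\rho\geq\max\{\lambda,32\}$ and $1\leq m\leq n/(32\lambda\rho A)$. If ALG is $(\rho/4)$-competitive, then it has switching cost $\Omega(\Phi)$ on some instance with at most $m$ iterations. This holds even if ALG knows $n$ and $m$.
\item Suppose ALG does not know the population and is $c$-competitive for every population size, where $c<\rho$. Then for every $n$ with $4\lambda\rho A^2\leq n\leq N/2$, it has switching cost at least $n/(4A)$ on some instance with $n$ packets and one iteration.
\end{enumerate}
\end{theorem}

OPT pays at most $m$ on the instance in (A), so the switching-cost ratio there is $\Omega(\Phi/m)$. When the hypotheses of Theorems~\ref{thm:upper} and~\ref{thm:lower}(A) both hold, the optimal deterministic cost is $\Theta(\Phi)$ for every latency ratio between $29\ell$ and $\rho/4$. For $m=1$, both the cost and the ratio are
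$$
\begin{cases}
\Theta(\sqrt N)&\text{if }N\leq(n/\rho)^2,\\
\Theta(\rho N/n)&\text{if }(n/\rho)^2\leq N\leq n^2/\rho,\\
\Theta(n)&\text{if }N\geq n^2/\rho.
\end{cases}
$$
For comparison, RACE achieves $O(\sqrt n)$ throughout its range $\Omega(\log n)\leq\rho\leq O(\sqrt n)$, with constant $\lambda$, no identifiers, and no knowledge of $n$. In the last regime, determinism therefore squares the ratio.

The theorems also show when determinism is harmless. If $n$ is known and $N=\Theta(n)$, then in the range of Theorem~\ref{thm:upper}, DASH has constant augmentation, constant-competitive latency, and the same cost $O(\sqrt{mn}+m\rho)$ as RACE. By Theorem~\ref{thm:lower}(B), the knowledge of $n$ cannot be dropped.

\section{Related Work}

\noindent{\bf Fast-but-Fickle Channels.} The closest work is~\cite{bchy}. Besides analyzing RACE, it proves switching-cost lower bounds of $\Omega(\sqrt n)$ and $\Omega(\rho)$ for constant-competitive randomized algorithms with constant augmentation. To our knowledge, nothing stronger was known for deterministic algorithms. DASH borrows three ideas from RACE: batch sizes that grow by one and are reset by evictions, reports on the slow channel, and a time cutoff. Lemma~\ref{lem:opt} also follows an argument in~\cite{bchy}.

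\head{Deterministic Conflict Resolution.} The tree algorithm is due to Capetanakis~\cite{capetanakis} and to Tsybakov and Mikhailov~\cite{tm}. Koml\'os and Greenberg~\cite{kg} obtain the same $O(n\log(N/n))$ bound nonadaptively. Greenberg and Winograd~\cite{gw} prove that $\Omega(n\log N/\log n)$ slots are necessary, so some dependence of latency on $N$ is unavoidable. See~\cite{dks} for staggered arrivals and~\cite{survey} for a survey. These results concern a channel that is always available, and they have no switching cost. Our adversary postpones its choice of the identifier set, in the spirit of~\cite{gw}, and one of its strategies uses the standard exponential-weights potential~\cite{lw}.

\head{Scheduling under Interruptions.} Bhatt, Chung, Leighton, and Rosenberg~\cite{bclr} study the balance between a setup charge per batch and the work lost when a borrowed machine is reclaimed. Their scheduler can choose the size of each batch, which is the ability that our algorithms lack. Our analysis of a parallel tree search adapts standard arguments for greedy and depth-first parallel schedules~\cite{brent,bgm}.

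\section{Algorithm Specification}\label{sec:alg}

\subsection{Preliminaries}

Let $D=\lceil\log N\rceil$. An \defn{interval} is a set of consecutive integers in $[0,2^D)$. Repeated halving of $[0,2^D)$ produces the \defn{dyadic} intervals, which form a binary tree of depth $D$.

\head{Tests.} To \defn{test} an interval, all active packets in it transmit in one slow slot. The interval \defn{collides} if the outcome is a collision. Otherwise it contains no active packet afterward. The \defn{tree algorithm} tests $[0,2^D)$ and recursively tests both halves of every interval that collides.

\head{Draining an Interval.} The procedure $\Drain(B)$ runs the tree algorithm in parallel on the fast channel for the active packets in an interval $B$. It keeps a left-to-right list of \defn{pending} dyadic intervals, initially just $[0,2^D)$. In each mini-slot it tests the leftmost $\lambda$ pending intervals, or all of them if there are fewer, on separate subchannels. Only packets in $B$ transmit. An interval that collides is replaced by its halves, and the other tested intervals are deleted. The procedure finishes when the list is empty.

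\head{Trips.} A \defn{helper} is an interval known to contain at least two active packets. For a helper $M$ disjoint from $B$, the operation $\Trip(B,M)$ proceeds as follows.
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item Wait for an open slot. The trip starts then, and the active packets in $B\cup M$ enter as one batch.
\item The packets in $B$ run $\Drain(B)$ while those in $M$ listen. The trip is \defn{completed} if $\Drain$ finishes and \defn{aborted} if an eviction interrupts it. In either case, all packets on the fast channel then return.
\item Let $a$ be the first boundary strictly after the return. The packets in $M$ transmit in slot $a$. They transmit again in slot $a+1$ exactly if the trip was aborted.
\end{enumerate}
The slow channel is otherwise silent during a trip. Hence every active packet learns when and how the trip ended. The helper's packets always collide, so they remain active.

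In a \defn{full trip}, all active packets enter and run $\Drain([0,2^D))$. There is no helper and no report, since every survivor witnesses the eviction. A full trip ends at the first boundary strictly after its fast-channel part.

\subsection{Algorithm Specification and Intuition}

Set
$$
\tau=\lfloor T/100\rfloor,\qquad z_k=4\left\lceil(\tau/k)^{1/4}\right\rceil\quad(1\leq k\leq\tau),
$$
and let $h$ be the least power of two with $h\geq N/\tau$. The dyadic intervals of size $h$ that meet $[0,N)$ are the \defn{cells}. There are at most $\tau$ of them. DASH keeps a list of disjoint \defn{deferred} intervals, initially empty, and runs the stages in Figure~\ref{fig:dash}. All of its choices are determined by information common to the active packets.

\begin{figure}[t]
\hrule\smallskip\small
\textbf{Sweep} (if $h\leq n$). Cells are taken from left to right, each at most once. Start with $b=1$, an empty stack, and no helper. Repeat:
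\begin{enumerate}[label=(S\arabic*),itemsep=1pt,topsep=2pt]
\item While there is no helper, do the following. If the stack is empty, take the next cell as a \emph{supply cell} and push it. Pop an interval and test it. If it collides, it becomes the helper $M$, with quota $\lceil2^{d/2}\rceil$, where $|M|=h/2^d$.
\item Take the next $\lceil b/h\rceil$ cells, or as many as remain, as $B$. Run $\Trip(B,M)$. If it is completed, increase $b$ by one. Otherwise defer $B$ and set $b=1$.
\item Decrease the quota by one. If it reaches zero, dismiss the helper and push its two halves.
\end{enumerate}
When (S1) or (S2) needs a cell and none is left, defer the last supply cell and end the sweep.

\smallskip
\textbf{Opening} (if $h>n$). Make up to $\lceil\ell/\log T\rceil$ full trips. If all are aborted, defer $[0,N)$.

\smallskip
\textbf{Refinement.} For rounds $k=1,\ldots,\tau$, while a deferred interval exists:
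\begin{enumerate}[label=(R\arabic*),itemsep=1pt,topsep=2pt]
\item Remove the leftmost deferred interval $I$. Cut it into at most $z_k$ intervals of size at most $\lceil|I|/z_k\rceil$, and test each part. If none collides, end the round.
\item Let $M$ be the leftmost part that collides, and let $B$ be the portion of $I$ to its right, possibly empty. Run $\Trip(B,M)$ and defer $M$. If the trip is aborted, also defer the other parts that collided.
\end{enumerate}

\textbf{Fallback.} If a deferred interval remains, make full trips until all packets are delivered.

\smallskip
\textbf{Cutoff} (in every stage). If a trip is due or waiting at a boundary $t\geq n/4$, cancel it and begin \emph{cleanup}: deliver all remaining packets by the tree algorithm on the slow channel.
\smallskip\hrule
\caption{\textsc{Deterministic Adaptive Sweep with Helpers} (DASH).}\label{fig:dash}
\end{figure}

The sweep abandons a supply cell only when its stack is empty, and by then every packet in that cell has been delivered. After the sweep or opening, and after each refinement round, every active packet therefore lies in a deferred interval.

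\head{Why Helpers Are Needed.} A batch may be nearly empty or may hold almost every packet, so a fixed deadline does not suit it. Someone has to tell the slow channel when the batch is done. The usual way to elect a messenger is a successful transmission, but here the winner would leave. DASH instead uses an interval that has collided. Its packets can signal repeatedly without being delivered.

\head{Role of the Quotas.} A helper may contain many packets, and each of them pays on every trip. DASH therefore keeps splitting its helpers. A helper that turns out to be expensive splits into many smaller ones, which have larger quotas and pay for it.

\section{Technical Overview}

This section outlines the arguments. Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}, and Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\head{Latency.} Only $O(n\ell)$ dyadic intervals can ever collide. An interrupted run of $\Drain$ wastes $O(D)$ mini-slots, which is at most one slot. With $\Theta(\ell)$ subchannels, DASH thus spends at most $T/2$ slots on tests and trips. OPT cannot finish in that many open slots, so DASH stops using the fast channel before time $T^*$.

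\head{Switching Cost.} The sweep behaves like RACE, except that it counts identifiers instead of packets. Its batches span at least $h=\Theta(\rho N/n)$ identifiers and grow by one per trip, which gives $\Phi_1$. Each time a packet returns during refinement, the interval containing it shrinks by a factor $(T/m)^{\Omega(1)}$. After $O(1+\ell/\log(T/m))$ such steps, the surviving intervals hold only $n$ identifiers in total, which gives $\Phi_3$. The opening covers the case in which moving everyone, at cost $\Phi_2$, is best.

\head{Lower Bounds.} The adversary answers each transmission opportunity by committing to at most two identifiers. The slow channel has only $O(n/\rho)$ opportunities before OPT finishes, so it cannot reveal most of $X$. When a few undecided identifiers enter the fast channel, the adversary declares nearly all of them absent. When many enter, it evicts them and may later declare them present. A threshold on their number gives the bound $\min\{n,\Phi_1\}$.

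To force a cost above $n$, the same packets must be evicted many times. The adversary gives each identifier a weight that grows exponentially with its number of evictions, and it applies the threshold to weight. Evictions raise the total weight so quickly that $\Omega(n)$ identifiers are each evicted $\Omega(\min\{m,\ell/\log(T/m)\})$ times.

\section{Conclusion and Future Work}

On a fast-but-fickle channel, the deterministic switching cost grows polynomially with the identifier range until it reaches the population size. In the stated parameter range, $\Phi$ gives this cost up to a constant factor.

Three questions remain. Our cost bound for DASH excludes values of $m$ within a factor $O(\log^4N)$ of $n/\rho$. We do not know whether $\Theta(\log(N/n))$ subchannels are necessary. For unknown $n$, we have proved a linear lower bound but have not determined the dependence on $m$.

\appendix

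\section{Supporting Analysis}\label{app:upper}

From Section~\ref{sec:drain} on, we assume the hypotheses of Theorem~\ref{thm:upper}. For a large enough $C$, they give $\lambda\geq100\ell$, $\rho\geq6D$, and $\tau\geq(13D)^4$. Comparing a sum with an integral gives
\begin{equation}\label{eq:z}
\sum_{k=1}^{K}z_k\leq8\sum_{k=1}^K(\tau/k)^{1/4}\leq11K(\tau/K)^{1/4}\qquad(1\leq K\leq\tau).
\end{equation}

\subsection{The Offline Optimum}

An available mini-slot is \defn{usable} unless it precedes the first slot boundary of its iteration. Every usable mini-slot lies in an open slot. For an integer $t$, let $\Capa(t)$ be $t$ plus the number of usable mini-slots before time $t$.

\begin{lemma}\label{lem:opt}
$T^*$ is the least $t$ with $\Capa(t)\geq n$. OPT uses every iteration that ends by time $T^*$, and its switching cost equals the number of iterations that it uses.
\end{lemma}
\begin{proof}
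At most $\Capa(t)$ packets can be delivered by time $t$. Conversely, assign the packets to distinct slow slots and usable mini-slots. Let those assigned to an iteration enter together at its first boundary. This is feasible, no packet returns, and the cost is one per iteration used. No schedule using these iterations pays less.

Since $\Capa(T^*-1)\leq n-1$, we have $\Capa(T^*)\leq n+\rho$. An iteration ending by $T^*$ contains at least $2\rho$ usable mini-slots, so a schedule that skips it cannot finish by $T^*$.
\end{proof}

\subsection{Draining a Batch}\label{sec:drain}

Call a dyadic interval \defn{heavy} if it contains at least two members of $X$. There are at most $\min\{2^d,n/2\}$ heavy intervals of depth $d<D$, and none of depth $D$. The depths below $\lfloor\log n\rfloor$ contribute at most $n$ in total, and fewer than $\ell+2$ depths remain. Hence there are at most $n+(\ell+2)n/2\leq3n\ell$ heavy intervals.

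A run of $\Drain(B)$ \defn{retires} a dyadic interval if the interval is contained in $B$, collides during the run, and contains no pending interval when the run stops. A retired interval is heavy, and all its packets have been delivered. It cannot be retired again, so the whole execution has at most $3n\ell$ retirements.

\begin{lemma}\label{lem:drain}
A run of $\Drain$, finished or interrupted, that retires $r$ intervals lasts at most $2r/\lambda+6D$ mini-slots.
\end{lemma}
\begin{proof}
Each step replaces a prefix of the pending list by children of its members. By induction, the depths in the list are nonincreasing from left to right.

Call an interval \emph{unfinished} if it collided and contains a pending interval when the run stops. We claim that each depth $d$ has at most $\lambda$ unfinished intervals. Let $v$ be the rightmost one, and consider the start of the mini-slot in which $v$ was tested. Any other unfinished interval $w$ of depth $d$ meets an interval that is pending at this moment. That pending interval lies to the left of $v$, so it has depth at least $d$ and is contained in $w$. Fewer than $\lambda$ pending intervals lie to the left of $v$, which proves the claim.

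At each depth, at most two intervals meet $B$ without being contained in it. Thus at most $r+\lambda D+2D$ intervals collide, and at most $1+2(r+\lambda D+2D)$ are tested. A mini-slot with fewer than $\lambda$ tests treats every pending interval, so it empties the list or raises its minimum depth. There are at most $D+1$ such mini-slots. The length of the run is therefore at most
$$
\frac{1+2(r+\lambda D+2D)}{\lambda}+D+1\leq\frac{2r}{\lambda}+6D.\qedhere
$$
\end{proof}

\subsection{Latency}

\begin{lemma}\label{lem:early}
Let $t_e$ be the first boundary at which all packets have been delivered or cleanup begins. Then $t_e<T^*$.
\end{lemma}
\begin{proof}
A slot before $t_e$ is \emph{busy} if it belongs to a test or a trip. The other slots are spent waiting. They are not open and they begin before time $n/4$. We show that at most $T/2$ slots are busy.

For a trip that retires $r$ intervals, put $x=2r/(\lambda\rho)$. The sum of $x$ over all trips is at most $6n\ell/(\lambda\rho)\leq0.06T$. By Lemma~\ref{lem:drain} and $\rho\geq6D$, the fast-channel part of a trip lasts at most $x+1$ slots. The trip therefore occupies at most $x+4$ slots, or $x+2$ if it is a full trip.

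A fallback trip other than the first and the last starts at the first boundary of an iteration and is aborted. Its fast-channel part lasts at least two slots, so $x\geq1$ and the trip occupies at most $3x$ slots. There are at most $2\tau+2$ other trips: $\tau$ in the sweep or opening, $\tau$ in the refinement, and two in the fallback.

The sweep makes at most one test per supply cell and two per dismissed helper, for a total of at most $3\tau$. The refinement makes at most $11\tau$ tests by~\eqref{eq:z}. The number of busy slots is thus at most
$$
3(0.06T)+4(2\tau+2)+14\tau\leq T/2.
$$
It follows that $t_e\leq n/4+1+T/2$ and that at most $T/2$ slots before $t_e$ are open. Hence $\Capa(t_e)\leq n/4+1+T/2+n/2<n$, and Lemma~\ref{lem:opt} applies.
\end{proof}

\begin{proposition}\label{prop:latency}
The latency of DASH is at most $29\ell T^*$, and it is at most $T^*$ if $T^*\leq n/4$.
\end{proposition}
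\begin{proof}
Without cleanup, the latency is $t_e<T^*$. If cleanup occurs, then $n/4\leq t_e<T^*$. Cleanup tests the root and at most two halves of each heavy interval, so it takes at most $1+6n\ell\leq7n\ell\leq28\ell T^*$ slots.
\end{proof}

\subsection{Switching Cost}

Suppose OPT uses at most $m$ iterations, where $m$ is as in Theorem~\ref{thm:upper}. For large enough $C$ we have $\tau/m\geq(13D)^4$. Different aborted trips are interrupted by the ends of different iterations, and these ends precede $T^*$ by Lemma~\ref{lem:early}. By Lemma~\ref{lem:opt}, \emph{at most $m$ trips are aborted}. The bounds below remain valid if the cutoff interrupts a stage.

Let $g\leq\tau$ be the number of trips in the sweep. Cut their sequence after every abort, and let $b_1,b_2,\ldots$ be the lengths of the at most $m+1$ resulting runs.

\begin{lemma}\label{lem:sweep}
We have $\sum_ib_i^2\leq5N$ and $g=O(\sqrt{mN})$. If run $i$ ends in an abort, the interval it defers has size at most $h+b_i$. The returns of helper packets during the sweep cost $O(g+h)$.
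\end{lemma}
\begin{proof}
In run $i$, the counter $b$ takes the values $1,\ldots,b_i$. A trip with counter $b$ takes at most $h+b$ identifiers, and at least $b$ unless it is the last trip of the sweep. The cells contain at most $2N$ identifiers. Hence $\sum_ib_i(b_i-1)/2\leq2N$, and so $\sum_ib_i^2\leq4N+g\leq5N$. Cauchy--Schwarz gives $g\leq\sqrt{5(m+1)N}$.

For a helper $v$, let $q_v$ be its initial quota and $k_v\geq2$ its number of active packets. This number does not change while $v$ is the helper, so $v$ costs at most $q_vk_v$.

If there is a current helper when the sweep stops, call it and its ancestors within its supply cell \emph{live}. Since $k_v\leq|v|$, the live helpers cost at most $\sum_{d\geq0}\lceil2^{d/2}\rceil h/2^d=O(h)$.

Call all other helpers \emph{exhausted}. The search is depth-first, so an exhausted helper $v$ has used its whole quota and its subtree has been searched completely. Its $k_v$ packets succeeded at distinct leaves of this binary search tree. The tree thus has at least $k_v-1\geq k_v/2$ internal nodes, and each is an exhausted helper. Quotas grow geometrically with depth, so the helpers containing a helper $w$ have total quota at most $7q_w$. Summing over exhausted helpers only, we obtain
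$$
\sum_vq_vk_v\leq2\sum_w\sum_{v\supseteq w}q_v\leq14\sum_wq_w\leq14g.\qedhere
$$
\end{proof}

Arrange all intervals that are ever deferred into a forest. The roots are those deferred by the sweep or opening, so there are at most $m+1$ of them. The children of $I$ are the intervals deferred in the round that removes $I$. Call $I$ \emph{aborted} if the trip of that round is aborted. Let root $i$ have size $y_i$, and let its tree contain $m_i$ aborted nodes. Define
$$
Y=\sum_iy_i\left(1+\sqrt{m_i}\right),\qquad\zeta=2(\tau/m)^{1/8}.
$$

\begin{lemma}\label{lem:refine}
The refinement has at most $\sqrt{m\tau}$ rounds, and the fallback is never reached. The number of returns during the refinement is at most $\sum_{d\geq0}\min\{n,4Y\zeta^{-d/2}\}$.
\end{lemma}
\begin{proof}
A child created from $I$ in round $k$ has collided, so it has size at least two. Hence $|I|>z_k$, and the child has size at most $2|I|/z_k\leq|I|/2$.

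A node that is not aborted has at most one child. The forest therefore splits into downward paths, each starting at a root or at a child of an aborted node. Each path has at most $D$ nodes. Since $z_k$ is nonincreasing, \eqref{eq:z} shows that the aborted nodes have at most $11m(\tau/m)^{1/4}$ children in total. The number of nodes is thus at most
$$
13Dm(\tau/m)^{1/4}\leq\sqrt{m\tau}\leq\tau.
$$
This proves the first two claims. It also shows that $z_k/2\geq\zeta$ in every round performed, so each child is smaller than its parent by a factor of at least $\zeta$.

Let $s_d$ be the total size of the nodes at depth $d$, and let $a_d$ be the total size of the aborted ones. Nodes of equal depth are disjoint. The contribution of tree $i$ to $a_d$ is at most
$$
\min\{y_i,\ m_iy_i\zeta^{-d}\}\leq y_i\sqrt{m_i}\,\zeta^{-d/2},
$$
so $a_d\leq Y\zeta^{-d/2}$. We also have $s_1\leq s_0\leq Y$ and $s_{d+1}\leq a_d+s_d/\zeta$. Since $1+4\zeta^{-1/2}\leq4$, induction gives $s_{d+1}\leq4Y\zeta^{-d/2}$ for all $d\geq0$.

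A packet that returns in the round removing $I$ lies in a child of $I$. The rounds for nodes of depth $d$ therefore cause at most $\min\{n,s_{d+1}\}$ returns.
\end{proof}

\begin{proposition}\label{prop:cost}
The switching cost of DASH is $O(\Phi)$.
\end{proposition}
\begin{proof}
The sum in Lemma~\ref{lem:refine} is $O(Y)$, because $\zeta\geq2$. Bound its initial terms by $n$ and sum the geometric tail, using $\log\zeta=\Omega(\log(T/m))$. This shows that it is also
\begin{equation}\label{eq:returns}
O\left(n+\frac{n\log(1+Y/n)}{\log(T/m)}\right).
\end{equation}
The batches of the refinement cost at most $\sqrt{m\tau}\leq\min\{n,\sqrt{mN}\}\leq\Phi$. Recall that $h=\Theta(N/T)$. We consider two cases.

\smallskip\noindent\emph{Case 1: $h\leq n$.} Here $N\leq h\tau\leq nT$, so $\Phi_1\leq2mn$. It suffices to bound the cost by $O(\Phi_1)$ and by $O(\Phi_3)$.

One root may be the last supply cell, which has size $h$. Every other root comes from a different run $i$ and has size at most $h+b_i$. Since $\sum_im_i\leq m$, Lemma~\ref{lem:sweep} and Cauchy--Schwarz give
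$$
Y\leq(2m+1)h+\sqrt{5N}\sqrt{2(2m+1)}=O(\Phi_1).
$$
As $m\leq\tau$, this also gives $Y=O(N)$, so~\eqref{eq:returns} is $O(\Phi_3)$. The returns during the refinement thus cost $O(\min\{\Phi_1,\Phi_3\})$.

The batches and helpers of the sweep cost $O(g+h)$, which is both $O(\Phi_1)$ and $O(n)$. Apart from its trips as a helper, a packet returns at most once during the sweep, and only if it lies in a root. These returns cost at most $\min\{n,Y\}$.

\smallskip\noindent\emph{Case 2: $h>n$.} Here $\Phi_1\geq mN/T=\Omega(mn)$, so it suffices to bound the cost by $O(\Phi_2)$ and by $O(\Phi_3)$. The opening costs at most $(n+1)\min\{m+1,\lceil\ell/\log T\rceil\}$, which satisfies both bounds.

Suppose the refinement is reached. There is one root, of size $N$, and $m\leq\tau<2N/n$. Hence $Y\leq2N\sqrt m\leq4N^2/n$, and~\eqref{eq:returns} is $O(\Phi_3)$. It remains to show that $\Phi_3=O(\Phi_2)$. All opening trips were aborted, so $m\geq\ell/\log T$. If $m\leq\sqrt T$, then $\ell/\log(T/m)\leq2\ell/\log T\leq2m$. Otherwise $\ell/\log(T/m)\leq D\leq\sqrt T<m$. In both situations $\Phi_3\leq3mn$.
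\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Combine Propositions~\ref{prop:latency} and~\ref{prop:cost}.
\end{proof}

\section{Lower Bounds}\label{app:lower}

We build each instance while simulating ALG. Because ALG is deterministic, the result is a fixed instance on which it repeats the simulated execution.

\subsection{The Adversary}\label{sec:adversary}

Each identifier is \defn{committed}, \defn{undecided}, or \defn{discarded}. All start undecided, and decisions are final. Let $P$ be the set of committed identifiers and $U$ the set of undecided ones. A set $X$ is \defn{consistent} if $P\subseteq X\subseteq P\cup U$. The action rule of ALG can be applied to a set of any size, after extending it arbitrarily to histories on which it is undefined. The adversary maintains the following invariant.
\begin{quote}
All consistent sets produce the same public history so far, and in none of these executions has an undecided identifier succeeded.
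\end{quote}
We can thus speak of the channel and actions of an undecided identifier, meaning those it would have if present. Committing or discarding identifiers preserves the invariant, since it only shrinks the family of consistent sets.

To \defn{answer} an opportunity, the adversary commits two of the undecided identifiers that transmit in it, or all of them if there are fewer than two. Afterward, either two committed identifiers transmit or no undecided one does. The outcome is then the same for every consistent set, and the invariant extends past this opportunity.

Until Section~\ref{sec:unknown}, assume the hypotheses of Theorem~\ref{thm:lower}(A). They imply $T\geq64m$. Set
$$
H=\left\lceil\frac{n}{\rho+1}\right\rceil+m,\qquad\text{so that}\qquad m\leq H\leq1.1T.
$$
The adversary plays slots $0,\ldots,H-1$, and the first iteration starts at time zero. It answers every slow opportunity. In the first $A$ slots of an iteration, it keeps the fast channel available and answers every fast opportunity. In any other slot $u$, let $S$ be the set of undecided identifiers on the fast channel just after the moves at boundary $u$. The adversary makes one of two moves.
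\begin{itemize}[itemsep=2pt,topsep=3pt]
\item \textbf{Clear.} If $S$ is nonempty, commit one member and discard the rest. Keep the channel available. No undecided identifier is on the fast channel during this slot, so its outcomes are determined.
\item \textbf{Evict.} Answer the first mini-slot on all subchannels, and make the rest of the slot unavailable. A new iteration starts at time $u+1$. Every member of $S$ that is still undecided has returned to the slow channel during this slot.
\end{itemize}
A \defn{rule} chooses between the moves, may make \defn{extra} commitments after an eviction, and may stop the game at the end of a slot in which it moved. When the game stops, the fast channel becomes unavailable forever. A rule is \defn{admissible} if it keeps $|P\cup U|\geq n$, makes at most $n/4$ extra commitments, and stops no later than its $m$-th eviction.

\begin{lemma}\label{lem:game}
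Under an admissible rule, the game stops within $H$ slots. The resulting schedule is legal and has at most $m$ iterations, and there is a consistent set of size $n$.
\end{lemma}
\begin{proof}
Each iteration has $A$ full slots before any move is made in it, and at most $m$ iterations are started. Apart from extra commitments, the adversary commits at most $2H$ identifiers for the slow channel, $H$ in Clear moves, $2\lambda\rho Am$ at the starts of iterations, and $2\lambda m$ in Evict moves. The total is at most
$$
\frac{3.3n}{32}+\frac n{16}+\frac n{16}<\frac n4.
$$
Hence $|P|\leq n/2$ throughout, and a consistent set $X$ of size $n$ always exists.

Suppose the game has not stopped by time $H$. Choose such an $X$, keep the fast channel available until time $H+A$, and then close it forever. Fewer than $m$ evictions occurred before $H$, so $\Capa(H)\geq(H-m)(\rho+1)\geq n$. By Lemma~\ref{lem:opt}, $T^*\leq1.1n/\rho$.

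At time $H$, the undecided members of $X$ are all active, and there are at least $n/2$ of them. At most $\lambda\rho A\leq n/32$ can later succeed on the fast channel. The others need separate slow slots. The latency of ALG is therefore at least $15n/32>(\rho/4)T^*$, a contradiction.
\end{proof}

\subsection{A Threshold on Size}

\begin{lemma}\label{lem:size}
Some instance with at most $m$ iterations forces switching cost $\Omega(\min\{n,\Phi_1\})$.
\end{lemma}
\begin{proof}
Set
$$
y=\max\left\{\sqrt{N/m},\ \frac{N}{4H}\right\},\qquad
q=\left\lfloor\min\left\{\frac y2,\ \frac{n}{4m}\right\}\right\rfloor.
$$
Then $my=\Omega(\Phi_1)$ and $y\leq N/4$. Since $N/m\geq64\lambda\rho A\geq64\lambda^2$, we also have $y\geq8\lambda$. Both terms in the definition of $q$ are at least one, so $mq\geq\min\{my/4,n/8\}$.

The rule clears if $|S|<y$ and evicts otherwise. After an eviction, at least $y-2\lambda\geq q$ members of $S$ are undecided, and the rule commits $q$ of them. It stops after the $m$-th eviction, or as soon as more than $N/4$ identifiers have been discarded.

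At most $N/4+y\leq N/2$ identifiers are ever discarded, and $mq\leq n/4$. The rule is thus admissible. Take the instance given by Lemma~\ref{lem:game}. If the game stops after $m$ evictions, each extra commitment accounts for a return, so the cost is at least $mq$.

Otherwise, let $g'$ be the number of Clear moves with $S\neq\emptyset$. Then $g'y>N/4$. Since $g'\leq H$, this forces $y>N/(4H)$, so $y=\sqrt{N/m}$ and $g'>my/4$. A Clear move leaves no undecided identifier on the fast channel. The identifier committed by each of these $g'$ moves therefore entered after the preceding Clear move, if there was one. Thus ALG pays for at least $g'$ distinct nonempty batches.
\end{proof}

\subsection{A Threshold on Weight}

\begin{lemma}\label{lem:weight}
Let $\beta=(5H/m)^2$ and $j=\lfloor\min\{m/4,\ \ell/(2\log\beta)\}\rfloor$. If $j\geq1$, then some instance with at most $m$ iterations forces switching cost at least $j\lfloor n/4\rfloor$.
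\end{lemma}
\begin{proof}
The \emph{level} of an identifier is the number of Evict moves in which it has belonged to $S$. An identifier of level $i$ has \emph{weight} $\beta^i$. Let $W$ be the total weight of $P\cup U$. Initially $W=N$, and commitments do not change $W$. Put $\theta=j/H\leq1/4$.

The rule clears if the weight of $S$ is less than $\theta W$, and evicts otherwise. After each eviction, it commits the undecided identifiers of level $j$ one at a time. It stops once it has made $\lfloor n/4\rfloor$ such commitments, or after the $m$-th eviction. Undecided identifiers have level below $j$ at the start of every slot played, so no weight ever exceeds $\beta^j$.

A Clear move multiplies $W$ by at least $1-\theta$, and an Evict move multiplies it by at least $1+(\beta-1)\theta$. Since $\beta\geq25$, we have $(1-\theta)^H\geq e^{-2j}\geq\beta^{-j}$. After $k$ evictions, therefore,
\begin{equation}\label{eq:weight}
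|P\cup U|\,\beta^j\ \geq\ W\ \geq\ N\beta^{-j}\bigl(1+(\beta-1)\theta\bigr)^k.
\end{equation}
In particular $|P\cup U|\geq N\beta^{-2j}\geq n$, so the rule is admissible.

Suppose that $m$ evictions occur. Since $|P\cup U|\leq N$, inequality~\eqref{eq:weight} gives $1+(\beta-1)\theta\leq\beta^{2j/m}$. As $4j/m\leq1$, Bernoulli's inequality yields
$$
\beta^{2j/m}=\bigl(\sqrt\beta\bigr)^{4j/m}\leq1+\frac{4j}{m}\sqrt\beta=1+\frac{20jH}{m^2}.
$$
But $H\geq m$ implies $(\beta-1)\theta\geq24jH/m^2$, a contradiction.

By Lemma~\ref{lem:game}, the game must therefore stop with $\lfloor n/4\rfloor$ extra commitments. Each of these identifiers was still undecided at the end of each of its $j$ evictions. It is present in the final instance and returns to the slow channel at least $j$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(A)]
Let $\kappa=\ell/\log(T/m)$, so that $\min\{\Phi_2,\Phi_3\}=n\min\{m,1+\kappa\}$. If $\min\{m,\kappa\}<8$, then $\Phi\leq9\min\{n,\Phi_1\}$, and Lemma~\ref{lem:size} gives the result.

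Suppose $\min\{m,\kappa\}\geq8$. Since $T/m\geq64$, we have $\log\beta\leq2\log(5.5T/m)\leq4\log(T/m)$. Hence
$$
j\geq\left\lfloor\frac{\min\{m,\kappa\}}{8}\right\rfloor\geq\max\left\{1,\frac{\min\{m,\kappa\}}{16}\right\}.
$$
Lemma~\ref{lem:weight} now gives cost $\Omega(n\min\{m,1+\kappa\})=\Omega(\Phi)$.
\end{proof}

\subsection{An Unknown Population}\label{sec:unknown}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(B)]
Let the fast channel be available exactly during $[0,A)$. We use the labels and invariant of Section~\ref{sec:adversary} with a different strategy. In slot $u<A$, let $S$ be the set of undecided identifiers that enter the fast channel at time $u$. If $|S|\geq n/(2A)$, stop. Otherwise discard all of $S$ and answer the slow opportunity. Throughout, $|P|\leq2A$ and fewer than $n/2$ identifiers are discarded, so $|P\cup U|\geq n$.

Suppose the adversary never stops. Choose a consistent set of size $\rho A$, which is possible because $2A\leq\rho A\leq n$. OPT delivers these packets by time $A$. Under ALG, no undecided member enters the fast channel before time $A$, and the members that succeed on the slow channel before then number at most $A$. The at most $2A$ committed identifiers could, however, enter after their commitment, so we must account for them.

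To do so, let the adversary also answer every fast opportunity. This commits nothing, since no undecided identifier is on the fast channel. We then choose the consistent set to have size $(\rho+1)A$ instead. OPT still finishes by time $A$, because $\Capa(A)=(\rho+1)A$. Under ALG, at least $(\rho+1)A-2A$ members are undecided, and hence active, at time $A$. They must all use the slow channel afterward, so the latency is at least $A+(\rho-1)A=\rho A$. This contradicts $c<\rho$.

The adversary therefore stops with $|S|\geq n/(2A)$. Since $2A+\lceil n/(2A)\rceil\leq n$, there is a consistent set of size $n$ containing at least $n/(2A)$ members of $S$. All of them enter the fast channel, and at most $\lambda\rho A\leq n/(4A)$ can succeed there. The rest return, at a cost of at least $n/(4A)$.
\end{proof}

\end{document}
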